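# Adversarial Learning from Quantum Data: A Tight Copy Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for adversarially trained quantum classifiers presume that the learner knows the density matrix of each training example. With quantum data, the learner holds only $m$ copies of each of $T$ unknown $d$-dimensional states. In the absence of an adversary, $m=1$ is enough. This paper asks whether additional examples can also make up for missing copies when the test state is attacked in $p$-Schatten distance. For $p=1$ and $p=\infty$, and for every $T$ above a polynomial in $d$, we show that a small constant excess adversarial risk is achievable if and only if $m$ is at least of order
$$\frac{d^2}{\log^4T}+\frac{d}{\log T}+\sqrt d .$$
With polynomially many examples, each one thus costs almost as much as full tomography, and $\sqrt d$ copies are needed even with unlimited examples. For $p=1$ the effect is purely quantum, since diagonal states need only $O(1)$ copies. For $p=\infty$ it appears exactly when the perturbation budget exceeds the guaranteed minimum eigenvalue of the embedding.

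## I. Introduction

*Motivation*: A quantum classifier measures a state $\rho(x)$ in order to predict a label $c$, and an adversary can mislead it by perturbing that state [1]. Georgiou, Jose and Simeone [2] bounded the generalization error of classifiers trained against perturbations of bounded Schatten norm. In their model the embedding $x\mapsto\rho(x)$ is known, so the learner can compute the worst attack on each training example.

When the states come from a sensor or an experiment, the learner may hold only a few copies of each. This does not obstruct conventional training. The error probability is linear in the state, so it depends only on class averages, which single copies reveal. The adversarial loss is not linear, because the perturbed matrix must remain positive semi-definite. We therefore ask: *how many copies of each example does adversarial learning need, and how far can more examples reduce this number?*

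*Related Work*: The bounds in [2] vanish with $T$ when the budget is small compared with the minimum eigenvalue of the embedding. Reference [3] removes this condition, again for known states. Training copy complexity was introduced in [4] for non-adversarial learning. Classically, robustness is known to increase the required number of examples [5].

The closest technical work concerns a *single* unknown state. Following [6], [7], the cost of estimating its spectrum, or its trace distance from another state, to constant accuracy was shown to be $\Theta(d^2/\log^4d)$ [8]–[10]. Our first term agrees with this rate when $T$ is polynomial in $d$. Those results do not determine what can be learned from many different states, and they do not cover the adversarial loss, which is the value of a semidefinite program. Replica-limited estimation [11] is also a different problem, since there all batches contain the same state. A classical analogue of our sampling model appears in [12].

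Our proofs use several existing ideas: size-biased moment matching [13], Wang's method of hiding a moment-matched eigenvalue in a Haar-random direction [8], and a separation of scales modelled on a reduction for weighted matching [14]. Unbiased polynomial estimators are also the basis of [9], [10]. The $\sqrt d$ term is akin to the approximate degree bounds in [15].

*Main Contributions*:

- We prove a lower bound of order $d^2/\log^4T+d/\log T+\sqrt d$ on the number of copies per example. It applies to every learner, including those that measure the entire training set jointly.
- We construct a learner that matches this bound up to a constant factor, with no assumption on the embedding.
- For $p=\infty$, we show that the eigenvalue condition of [2] is an exact threshold. Beyond it, a single-copy learner trained against a weaker adversary is optimal up to a constant factor until $m$ reaches the order above.

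## II. Problem Formulation

In this section, we recall the adversarial risk of [2] and then define learning from quantum data. Logarithms are natural unless a base is shown, $\|\cdot\|_p$ is the Schatten norm, and $X_+$ is the positive part of $X$.

### A. Adversarial Risk

Let $P$ be the joint law of a $d$-dimensional state $\rho=\rho(x)$ and its label $c\in\{1,\dots,K\}$, where $K\ge2$ is fixed. The law need not be discrete. A classifier is a positive operator valued measure (POVM) $\Pi=\{\Pi_c\}$. For $0\le E\le I$, define
$$f_E(\rho)=\min\{\mathrm{Tr}(E\lambda):\ \lambda\ge0,\ \mathrm{Tr}\,\lambda=1,\ \|\lambda-\rho\|_p\le\epsilon\}.$$
The *adversarial population risk* is $L_{p,\epsilon}(\Pi)=1-\mathbb E_P[f_{\Pi_c}(\rho)]$. The *excess risk* of $\Pi$ is $L_{p,\epsilon}(\Pi)-\min_{\Pi'}L_{p,\epsilon}(\Pi')$.

We scale the budget so that an attack can change a probability by a constant.

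**Assumption 1.** *Either $p=1$ and $\epsilon=2\eta$ for a fixed $\eta\in(0,1/2)$, or $p=\infty$ and $\epsilon=\kappa/d$ for a fixed $\kappa\in(0,1/4]$.*

### B. Learning from Quantum Data

The training set consists of $T$ independent draws $(\rho_i,c_i)$ from $P$. The learner receives the labels $c_i$ and the states $\rho_i^{\otimes m}$, but not the classical inputs. It performs an arbitrary joint measurement and outputs a description of a POVM.

For $b\in[0,1]$, let $\mathcal P_b$ be the set of laws under which $\rho\ge\Delta I$, where $\Delta=b/d$. This is the eigenvalue condition of [2], and $\mathcal P_0$ contains all laws.

**Definition 1.** *A learner achieves excess risk $\gamma$ on $\mathcal P_b$ if, for every $P\in\mathcal P_b$, its output has excess risk at most $\gamma$ with probability at least $2/3$. The copy complexity $m^*(d,T)$ is the smallest $m$ for which such a learner exists.*

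## III. Preliminaries

In this section, we record two cases in which few copies suffice. The first follows from the evaluation of the adversarial loss in [2, App. A].

**Proposition 1.** *For every $\gamma>0$ there is a constant $C$ such that the following statements hold for $T\ge d^C$.*

1. *If $p=1$ and $\epsilon\le2\Delta$, or $p=\infty$ and $\epsilon\le\Delta$, then excess risk $\gamma$ is achievable on $\mathcal P_b$ with $m=1$. This includes the non-adversarial case $\epsilon=0$.*
2. *If $p=1$ and all states are diagonal in a known basis, then excess risk $\gamma$ is achievable with $m=O(1/\gamma^2)$, for every $\epsilon$ and $d$.*

## IV. Copy Complexity of Adversarial Learning

In this section, we determine the copy complexity for general embeddings in terms of the function
$$\Lambda(d,T)=\frac{d^2}{\log^4T}+\frac d{\log T}+\sqrt d .$$

### A. Key Technical Challenge

A learner need not evaluate the loss of any individual example, so hardness of estimation does not by itself give a lower bound. We need two learning problems that share no good classifier. Their $m$-copy states must be $O(1/T)$-close, and exactly equal if $T$ is unlimited. We obtain exact equality by *stick breaking*, which builds a normalized random state that is affine in each of many independent weights.

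For the upper bound, the data reveal only averages of polynomials in $\rho$. No closed form for $f_E(\rho)$ is available, the matrices $E$ and $\rho$ do not commute, and the relevant eigenvalues of $\rho$ range from $1/d$ to $1$. We show that the dual program nearly decouples across these scales, and that a constant number of gradient steps solves each scale. This reduces the problem to estimating products of entries of the matrices $e^{-s\rho}$. The second moment of our estimator is then controlled through a non-Hermitian random matrix.

### B. Main Results

**Theorem 1.** *Let Assumption 1 hold.*

- *For $p=1$, let $b,\gamma_0>0$ be sufficiently small constants depending on $\eta$.*
- *For $p=\infty$, let $b\in(0,\kappa)$ be arbitrary and set $\gamma_0=(\kappa-b)/4096$.*

*There is a constant $c_0>0$ such that, for every sufficiently large power of two $d$ and every $T\ge d$, no learner with $m\le c_0\Lambda(d,T)$ achieves excess risk $\gamma_0$ on $\mathcal P_b$.*

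The hard instances have two equiprobable classes. For $m\le c_0\sqrt d$, they are two laws that generate *identical* training data for every $T$, while no POVM has excess risk at most $\gamma_0$ under both.

**Theorem 2.** *Let Assumption 1 hold and fix $\gamma>0$. There is a constant $C$ such that, for all $d\ge2$ and $T\ge d^C$, some learner with $m\le C\Lambda(d,T)$ achieves excess risk $\gamma$ on $\mathcal P_0$. It measures different examples separately and non-adaptively.*

For every sufficiently small fixed $\gamma$, the two theorems give
$$m^*(d,T)=\Theta\big(\Lambda(d,T)\big)\qquad\text{for all }T\ge d^C. \tag{1}$$

For $p=1$, comparison with Proposition 1 shows that diagonal states need a constant number of copies, while general states need a number exponential in the number of qubits.

For $p=\infty$, the copy complexity jumps from $1$ to $\Theta(\Lambda(d,T))$ as the ratio $\epsilon/\Delta$ crosses one. It was suggested in [2] that, for known embeddings, the eigenvalue condition is only a device of the analysis. For quantum data it marks a phase transition.

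## V. Few-Copy Learning Under Adversarial Mismatch

In this section, we consider a learner that has too few copies. Such a learner can train against the weaker budget $\Delta$, for which one copy suffices, and accept a training-test mismatch of the kind studied in [2]. This strategy turns out to be optimal up to a constant factor.

**Theorem 3.** *Let $p=\infty$ and $0<b<\kappa\le1/4$. There are constants $c_0,C>0$ such that, for every sufficiently large power of two $d$, every $T\ge d^C$ and every $1\le m\le c_0\Lambda(d,T)$, the infimum $\gamma^*$ of the excess risks achievable on $\mathcal P_b$ satisfies*
$$\frac{d(\epsilon-\Delta)}{4096}\le\gamma^*\le d(\epsilon-\Delta).$$
*The upper bound is achieved with $m=1$ by training against budget $\Delta$.*

## VI. Examples and Final Remarks

One qubit already shows why single copies fail. Take $p=1$, $\eta=1/4$ and $E=|0\rangle\langle0|$, and let $|\psi_\pm\rangle=(|0\rangle\pm\sqrt3|1\rangle)/2$. A single copy of $|\psi_\pm\rangle$ with a random sign is the state $\mathrm{diag}(1/4,3/4)$. The adversary can turn this mixed state into $|1\rangle$, so it has $f_E=0$. Yet each of the two pure states has $f_E\ge1/16$, as shown in Appendix B. Coherence thus protects an example in a way that the class average does not record. Theorem 1 hides this coherence from many copies at once.

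The trade-off (1) has the following regimes.

| Number of examples | Order of $m^*$ |
|---|---|
| $T=d^{C}$ | $d^2/\log^4d$ |
| $\log T=d^a$, $0<a\le1/3$ | $d^{2-4a}$ |
| $\log T=d^a$, $1/3\le a\le1/2$ | $d^{1-a}$ |
| $\log T\ge\sqrt d$ | $\sqrt d$ |

These results are worst-case over embeddings and concern fixed accuracy. The constant in Theorem 2 grows very quickly as $\gamma\to0$, and we have not determined the optimal dependence on $\gamma$. Our learner also uses entangled measurements on the copies of each example. The trade-off without such measurements is left open.

## References

[1] S. Lu, L.-M. Duan, and D.-L. Deng, "Quantum adversarial machine learning," arXiv:2001.00030.

[2] P. Georgiou, S. T. Jose, and O. Simeone, "Adversarial quantum machine learning: An information-theoretic generalization analysis," arXiv:2402.00176.

[3] P. Georgiou, A. M. Thomas, S. T. Jose, and O. Simeone, "On the generalization of adversarially trained quantum classifiers," arXiv:2504.17690.

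[4] L. Banchi, J. L. Pereira, S. T. Jose, and O. Simeone, "Statistical complexity of quantum learning," arXiv:2309.11617.

[5] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry, "Adversarially robust generalization requires more data," NeurIPS, 2018.

[6] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, "The Keyl–Werner algorithm is not optimal for spectrum estimation," arXiv:2607.27117.

[7] M. Fanizza, R. O'Donnell, and C. Wadhwa, "Spectrum estimation is almost as hard as tomography," arXiv:2607.29680.

[8] Q. Wang, "A unified complexity framework for quantum property testing," arXiv:2608.02600.

[9] A. Bakshi, A. V. Singh, and X. Tan, "Optimal spectrum estimation," arXiv:2609.30171.

[10] Z. Chen, M. Gao, and Q. Wang, "Optimal trace distance estimation," arXiv:2611.32530.

[11] Q. Ye, Z. Liu, and D.-L. Deng, "Exponential advantage from one more replica in estimating nonlinear properties of quantum states," arXiv:2509.24000.

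[12] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," NeurIPS, 2017.

[13] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[14] M. Gupta and R. Peng, "Fully dynamic $(1+\epsilon)$-approximate matchings," FOCS, 2013.

[15] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," *Theory of Computing*, 2020.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## Appendix A: Proof of Proposition 1

In the first case, every traceless Hermitian $\tau$ with $\|\tau\|_p\le\epsilon$ has $\|\tau\|_\infty\le\Delta$, so $\rho-\tau$ is a state. Hence $f_E(\rho)=\mathrm{Tr}(E\rho)-g(E)$, where $g(E)\in[0,1]$ is known and independent of $\rho$. The risk is then affine, with bounded coefficients, in the entries of the $K$ matrices $\mathbb E[\mathbf 1(c=k)\rho]$. Single-copy measurements on polynomially many examples estimate these entries, and thus all risks, to the required accuracy.

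In the second case, the map $E\mapsto f_E(\rho)$ is concave and invariant under conjugation by diagonal unitaries, so diagonal POVMs are optimal. Let $E$ be diagonal with smallest entry $e_0$. The optimal attack moves mass up to $\epsilon/2$ from the largest entries of $E$ to the smallest, which gives
$$f_E(\rho)=e_0+\int_{e_0}^1\big(\mathrm{Tr}[\rho\,\mathbf 1(E>t)]-\epsilon/2\big)_+\,dt .$$
The empirical distribution $\hat\rho$ of $m$ basis measurements therefore satisfies $\mathbb E|f_E(\hat\rho)-f_E(\rho)|\le1/(2\sqrt m)$. We minimize the empirical risk of the states $\hat\rho_i$ over a net of $O(1/\gamma)^{Kd}$ diagonal POVMs. Hoeffding's inequality and a union bound complete the proof. ∎

## Appendix B: Proof of Theorem 1

Write $d=8n$ and factor the space as $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^{2n}$. We call the basis vectors of the last factor *positions*. From now on, $x$ denotes a real variable.

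### A. Two ensembles of states

Fix $\theta\in(0,1)$, $\alpha\in(0,1/2]$, $a>0$ and an integer $N\ge1$ such that $\bar x:=2N^2a/\theta\le1$.

Let $Q$ be a polynomial of degree at most $N$ with $Q(0)=0$ and $\max_{[0,\bar x]}|Q|=1$. Markov's inequality for polynomials [16] gives $|Q'|\le2N^2/\bar x=\theta/a$ on $[0,\bar x]$. Thus $|Q|\le\theta$ on $[0,a]$, and so $|Q(a)|\le\theta\max_{[a,\bar x]}|Q|$. By the Hahn–Banach theorem, there is a signed measure $\beta=\beta_+-\beta_-$ on $[a,\bar x]$, of total variation at most $\theta$, with $\int x^k d\beta=a^k$ for $1\le k\le N$.

Define the positive measures
$$\nu=\frac{\alpha a}{x}(\delta_a+\beta_-),\qquad \nu'=\frac{\alpha a}{x}\beta_+ .$$
Their masses sum to at most $\alpha(1+\theta)\le1$, and
$$\int x^k\,d(\nu-\nu')=0\qquad\text{for }2\le k\le N+1. \tag{2}$$

Let $\omega_\pm$ be two-qubit states with average $\bar\omega$. A *block* is a random pair $(W,\omega)$. It is *typical* with $W\in dx$ with probability $\nu(dx)$, and *atypical* with $W\in dx$ with probability $\nu'(dx)$. Otherwise $W=0$. A block is *resolved* if $\omega$ is uniform on $\{\omega_+,\omega_-\}$, and *unresolved* if $\omega=\bar\omega$.

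In ensemble 1, exactly the typical blocks are resolved. In ensemble 2, exactly the atypical blocks are resolved. In both,
$$\Pr[\text{typical}]\ge\alpha,\quad \Pr[\text{atypical}]\le\alpha\theta,\quad \alpha a\le\mathbb EW\le2\alpha a,\quad \mathbb E[W;\text{atypical}]\le\theta\,\mathbb EW. \tag{3}$$

Draw $n$ independent blocks, put $R_i=\prod_{j<i}(1-W_j)$, and set
$$\sigma=\sum_{i=1}^nR_iW_i\,\omega_i\otimes|i\rangle\langle i|+R_{n+1}\,\bar\omega\otimes|n+1\rangle\langle n+1|,$$
$$\rho=U\big(bI/d+(1-b)\sigma\big)U^\dagger,$$
where $U$ is Haar distributed on all but the first qubit. The weights telescope, so $\mathrm{Tr}\,\sigma=1$. We write $\mathbb E_1$ and $\mathbb E_2$ for expectations in the two ensembles.

### B. Indistinguishability

**Lemma 1.** *Let $\delta=\|\mathbb E_1\rho^{\otimes m}-\mathbb E_2\rho^{\otimes m}\|_1$ and $r=\max\{\sqrt{b/(16m)},\,N/(2m)\}$. If $m\le N$, then $\delta=0$. If $e^2\bar x\le r$, then $\delta\le ne^{-N}$.*

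*Proof.* We switch the blocks from one ensemble to the other, one at a time. Condition on all blocks except the $i$th. Before conjugation by $U$, the state is $\rho_0+WD$, where
$$D=y\,\big(\omega\otimes|i\rangle\langle i|-\sigma'\big),\qquad y=(1-b)R_i .$$
Here $\sigma'$ is a state on positions $i+1,\dots,n+1$, neither $\rho_0$ nor $\sigma'$ depends on the $i$th block, and $y\sigma'\le\rho_0$.

The state $\rho_0$ is block diagonal in the position, and it equals $bI/d$ on the $n$ positions $i,n+2,\dots,2n$. A Haar unitary $V$ on these positions therefore fixes $\rho_0$, and it can be absorbed into $U$. Put $D_V=VDV^\dagger$ and
$$X_\omega(z)=\mathbb E_V(\rho_0+zD_V)^{\otimes m}=\sum_{k=0}^m z^kX_{\omega,k},\qquad z\in\mathbb C .$$
Before averaging over $U$, switching the block changes the $m$-copy state by
$$\sum_{k=0}^m\Big(\tfrac12X_{\omega_+,k}+\tfrac12X_{\omega_-,k}-X_{\bar\omega,k}\Big)\int x^k\,d(\nu-\nu'). \tag{4}$$
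The terms with $k\le1$ vanish because they are affine in $\omega$. Those with $2\le k\le N+1$ vanish by (2). This proves the first claim.

We next show that $\|X_\omega(z)\|_1\le e^N$ for $|z|\le r$. If $|z|\le N/(2m)$, this follows from $\|X_\omega(z)\|_1\le(1+2|z|)^m$.

Suppose instead that $m|z|^2\le b/16$. The Cauchy–Schwarz inequality and $\mathrm{Tr}\,D=0$ give
$$\|X_\omega(z)\|_1^2\le\mathrm{Tr}\big[X_\omega(z)^\dagger(\rho_0^{-1})^{\otimes m}X_\omega(z)\big]=\mathbb E_{V,V'}\big(1+|z|^2\,\mathrm{Tr}[D_V\rho_0^{-1}D_{V'}]\big)^m .$$
Let $\zeta=|\langle i|V^\dagger V'|i\rangle|^2$. Since $y\sigma'\le\rho_0$, the last trace lies in $[0,\,1+8n\zeta/b]$. The Haar moments satisfy $\mathbb E\zeta^k\le k!/n^k$. The right-hand side is thus at most $e^{1/16}\,\mathbb Ee^{n\zeta/2}\le2e^{1/16}\le e^{2N}$.

Cauchy's estimate now gives $\|X_{\omega,k}\|_1\le e^Nr^{-k}$. Hence (4) has trace norm at most $2e^N\sum_{k\ge N+2}e^{-2k}\le e^{-N}$. Summing over the $n$ blocks proves the second claim. ∎

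### C. From ensembles to learning problems

Call two of the labels $0$ and $1$, and let $E_c=|c\rangle\langle c|\otimes I$ act on the first qubit. Define the easy state $\rho_{\rm e}=bI/d+2(1-b)E_0/d$, and put
$$s_0=f_{E_0}(\rho_{\rm e}),\qquad s_j=\mathbb E_jf_{E_0}(\rho)\quad(j=1,2).$$
In the next two subsections we choose the parameters so that $s_0>1/2\ge s_1>s_2$, and so that Pauli $Z$ on the first qubit preserves the set $\{\omega_+,\omega_-\}$.

Choose $w\in(0,1)$ with $ws_0+(1-w)(s_1+s_2)/2=1/2$. Then $1-w\ge s_0-1/2$. Under the law $P_j\in\mathcal P_b$, the two labels are equiprobable. A state of class $0$ equals $\rho_{\rm e}$ with probability $w$, and is otherwise drawn from ensemble $j$. Class $1$ is obtained by conjugating class $0$ with Pauli $X$ on the first qubit.

We claim that every POVM has risk at least $1/2$ under $(P_1+P_2)/2$. Merging unused outcomes into outcome $0$ cannot increase the risk. The risk is convex in $\Pi$, and it is invariant under $U$, under $Z$, and under $X$ combined with a swap of labels. Averaging over these symmetries reduces the claim to POVMs of the form
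$$\Pi_c=tE_c+(1-t)I/2\quad\text{or}\quad\Pi_c=tE_{1-c}+(1-t)I/2,\qquad t\in[0,1].$$
In each family the risk is affine in $t$ and equals $1/2$ at $t=0$. At $t=1$, the first family has risk $1/2$ by the choice of $w$. The second then has risk at least $1/2$, because $f_{E_0}+f_{E_1}\le1$. This proves the claim.

Under $P_2$, random guessing has risk $1/2$. Under $P_1$, the POVM $\{E_c\}$ has risk at most $1/2-g$, where
$$g=(s_0-1/2)(s_1-s_2)/2 .$$
The excess risks of any POVM under $P_1$ and $P_2$ therefore sum to at least $g$. If some learner achieves excess risk $\gamma_0<g/2$, the two training sets must be at trace distance at least $1/3$.

### D. Attacks with $p=1$

Take $|\psi_\pm\rangle=\sqrt\eta\,|0\rangle\pm\sqrt{1-\eta}\,|1\rangle$ and $\omega_\pm=|\psi_\pm\rangle\langle\psi_\pm|\otimes I/2$. Set $\alpha=1/2$, $a=2\log(1/\theta)/n$ and $b\le\theta$. The unitary $U$ does not affect $f_{E_0}$, so we omit it.

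By (3), $\mathbb ER_{n+1}\le e^{-na/2}=\theta$, and the expected total weight of the atypical blocks is at most $\theta$. Hence $\rho$ is within expected trace distance $3\theta$ of an ideal state $\sum_ix_i\,\omega_i'\otimes|i\rangle\langle i|$. In ensemble 1 every $\omega'_i$ is one of $\omega_\pm$, and in ensemble 2 every $\omega_i'$ is $\bar\omega$.

The ideal state of ensemble 2 has $f_{E_0}=0$, since resetting its first qubit to $|1\rangle$ costs trace distance $\eta$.

For ensemble 1, consider the channel that measures the position, applies $Z$ when $\omega'_i=\omega_-$, and keeps only the first qubit. It maps the ideal state to $|\psi_+\rangle$ and preserves $v=\mathrm{Tr}(E_0\lambda)$ for every attack $\lambda$. The image of $\lambda$ is within trace distance $\eta$ of $|\psi_+\rangle$, and within $\sqrt v$ of $|1\rangle$ by the Fuchs–van de Graaf inequality. These two pure states are at distance $\sqrt\eta$, so $v\ge(\sqrt\eta-\eta)^2$.

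Finally, $f_E$ is $(1/\eta)$-Lipschitz in trace distance. Indeed, if $\lambda$ is an admissible attack on $\rho$, and $\rho'$ is at distance $h$ from $\rho$, then $(\eta\lambda+h\rho')/(\eta+h)$ is an admissible attack on $\rho'$. We conclude that
$$s_1-s_2\ge(\sqrt\eta-\eta)^2-6\theta/\eta,\qquad s_1\le b/2+(1-b)\eta\le1/2,\qquad s_0\ge1-b/2-\eta .$$
For sufficiently small $\theta=\theta(\eta)$, the gap $g$ is bounded below by a positive constant.

### E. Attacks with $p=\infty$

Take $\omega_+=I/2\otimes|0\rangle\langle0|$ and $\omega_-=I/2\otimes|1\rangle\langle1|$, with $\alpha=\theta=1/4$ and $a=4/d$. Omitting $U$, the state is diagonal, and
$$f_{E_0}(\rho)=\sum_{k:\,(E_0)_{kk}=1}(\rho_{kk}-\epsilon)_+ .$$
No attack can do better, and this value is attained by moving the removed mass of each entry to the entry with the first qubit flipped.

Put $\xi=(\kappa-b)/d$ and $y_i=(1-b)R_iW_i$. Block $i$ contributes $(y_i/2-\xi)_+$ if it is resolved, and $(y_i/2-2\xi)_+$ otherwise. The difference lies in $[0,\xi]$, and it equals $\xi$ when $R_i\ge1/2$ and $W_i\ge a$.

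By (3), $\mathbb E\sum_jW_j\le1/4$. The event $R_i\ge1/2$ therefore has probability at least $1/2$, and it is independent of block $i$. Using the same weights and block types in both ensembles, we get
$$s_1-s_2\ge n\xi\,(\alpha/2-\alpha\theta)=(\kappa-b)/128 .$$
Also $s_1\le\mathbb E_1\mathrm{Tr}(E_0\rho)=1/2$ and $s_0\ge1-(b+\kappa)/2\ge3/4$. Thus $g\ge(\kappa-b)/1024>2\gamma_0$.

### F. Choice of the degree

In both cases $\bar x=C_0N^2/d$ for a constant $C_0$, so every $N\le N_0:=\lfloor\sqrt{d/C_0}\rfloor$ is allowed.

If $m\le N_0$, take $N=N_0$. By Lemma 1, the two training sets are identical.

Otherwise, consider $N=\lceil\log(dT)\rceil\le3\log T$. If $N>N_0$, then $\Lambda(d,T)=O(\sqrt d)$, and the previous case already covers all $m\le c_0\Lambda(d,T)$. If $N\le N_0$, the condition $e^2\bar x\le r$ holds whenever
$$m\le\max\Big\{\frac{b\,d^2}{16e^4C_0^2N^4},\ \frac{d}{2e^2C_0N}\Big\}.$$
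The training sets then differ in trace norm by at most $Tne^{-N}\le1/8$, which rules out excess risk $\gamma_0$. For small enough $c_0$, these cases cover every $m\le c_0\Lambda(d,T)$. ∎

## Appendix C: Proof of Theorem 2

In this appendix, $C$ denotes constants that depend only on $\gamma$, $K$, and $\eta$ or $\kappa$.

### A. An auxiliary program

For Hermitian $H$, a matrix $A>0$ and a number $t>0$, define
$$\phi_{A,t}(H)=\max\{\mathrm{Tr}(HY):\ 0\le Y\le tI,\ Y\le A\}.$$
This function of $H$ is monotone, subadditive and positively homogeneous. We use two further facts.

First, some optimizer has rank at most $\operatorname{rank}H$. To see this, replace $Y$ by $Y^{1/2}\Gamma Y^{1/2}\le Y$, where $\Gamma$ projects onto the range of $Y^{1/2}H$. The objective is unchanged.

Second, for $Y\ge0$, the matrix
$$\mathcal R_A(Y)=Y-A^{1/2}\big(A^{-1/2}(Y-A)A^{-1/2}\big)_+A^{1/2} \tag{5}$$
satisfies $0\le\mathcal R_A(Y)\le Y$ and $\mathcal R_A(Y)\le A$. This is because (5) truncates the eigenvalues of $A^{-1/2}YA^{-1/2}$ at one.

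**Lemma 2.** *Fix $\theta,t>0$ and $M\ge\max\{1,t\}$. There is a self-adjoint polynomial $Q$ in two non-commuting variables, independent of $d$, such that*
$$|\phi_{A,t}(H)-\mathrm{Tr}[H\,Q(H,A)]|\le\theta\operatorname{rank}H$$
*whenever $\|H\|_\infty\le1$ and $I/M\le A\le MI$.*

*Proof.* Let $r=\operatorname{rank}H$ and $\delta>0$. Let $Y_*$ maximize
$$J(Y)=\mathrm{Tr}(HY)-\frac\delta2\|Y\|_2^2-\frac1{2\delta}\|(Y-A)_+\|_2^2$$
over $0\le Y\le tI$. Comparison with a low-rank optimizer of $\phi_{A,t}$ gives $\mathrm{Tr}(HY_*)\ge\phi_{A,t}(H)-\delta M^2r/2$.

From $J(Y_*)\ge J(0)=0$ we obtain
$$\|Y_*\|_2\le2\sqrt r/\delta,\qquad\|(Y_*-A)_+\|_2^2\le2\delta Mr .$$
If $X\le X'$, then $\|X_+\|_2\le\|X'\|_2$. Applying this in (5) gives $\|Y_*-\mathcal R_A(Y_*)\|_2\le M^2\sqrt{2\delta Mr}$. Since $\mathcal R_A(Y_*)$ is feasible, $\mathrm{Tr}(HY_*)\le\phi_{A,t}(H)+M^2\sqrt{2\delta M}\,r$. Choose $\delta$ so that both errors are at most $\theta r/3$.

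The function $-J$ is $\delta$-strongly convex, and its gradient is Lipschitz with constant $1/h:=\delta+1/\delta$. Consider projected gradient ascent from $Y_0=0$,
$$Y_{k+1}=\operatorname{clip}_{[0,t]}\big(Y_k+h\,[H-\delta Y_k-\delta^{-1}(Y_k-A)_+]\big),$$
where the clipping acts on eigenvalues. Each step contracts the Hilbert–Schmidt distance to $Y_*$ by the factor $1-h\delta$. After a number $k$ of steps depending only on $\theta$ and $M$, we have $|\mathrm{Tr}[H(Y_k-Y_*)]|\le\theta r/3$.

Each step applies continuous scalar functions to uniformly bounded Hermitian matrices. By the Weierstrass theorem and induction on $k$, there is a self-adjoint polynomial with $\|Q(H,A)-Y_k\|_\infty\le\theta/3$ for all admissible $H$ and $A$, in all dimensions. This adds an error of at most $\theta r/3$. ∎

**Lemma 3.** *For $H,H'\ge0$,*
$$\phi_{A,t}(H+H')\ge\phi_{A,t}(H)+\phi_{A,t}(H')-2t\,\|H'\|_\infty\operatorname{rank}H .$$

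*Proof.* Let $Y$ and $Y'$ be optimizers for $H$ and $H'$, with $\operatorname{rank}Y\le\operatorname{rank}H$. Put $\mathcal V=\operatorname{ran}Y+A^{-1}\operatorname{ran}Y$. Let $\Gamma$ project onto $Y'^{1/2}\mathcal V$, and set $Y''=Y'^{1/2}(I-\Gamma)Y'^{1/2}$.

Then $0\le Y''\le Y'$, and $Y''$ vanishes on $\mathcal V$. The relation $Y''Y=0$ gives $Y+Y''\le tI$. The relation $Y''A^{-1}Y=0$ shows that the contractions $A^{-1/2}YA^{-1/2}$ and $A^{-1/2}Y''A^{-1/2}$ have orthogonal supports, so $Y+Y''\le A$. Thus $Y+Y''$ is feasible, and the claim follows from $\mathrm{Tr}(Y'-Y'')\le2t\operatorname{rank}H$. ∎

### B. Attacks with $p=1$

Write $\lambda=\rho-\tau$, where $\tau$ is traceless and $\|\tau\|_1\le2\eta$. Enforce this equation with a Hermitian multiplier $Z$. The minimax theorem gives
$$f_E(\rho)=\sup_Z\{\alpha_{\min}(E-Z)+\mathrm{Tr}(Z\rho)-\eta\,[\alpha_{\max}(Z)-\alpha_{\min}(Z)]\},$$
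where $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme eigenvalues. The expression is invariant under adding multiples of $I$ to $Z$. We may therefore impose $Z\le E$ and drop the first term. Writing $Z=aI+Y$ with $0\le Y\le tI$, we obtain
$$f_E(\rho)=\sup_{a<\alpha_{\min}(E),\ t>0}\{a-\eta t+\phi_{E-aI,\,t}(\rho)\}. \tag{6}$$

Only matrices $Z\le E$ with a nonnegative objective matter. They have spectral width at most $1/\eta$, and smallest eigenvalue in $[-1/\eta,1]$. Given $\zeta>0$, lower $a$ by between $\zeta$ and $2\zeta$, and raise $t$ by between $2\zeta$ and $3\zeta$, so that both become multiples of $\zeta$. The same $Z$ remains feasible. Up to an error $3\zeta$, (6) is thus a maximum over a bounded number of pairs $(a,t)$, each satisfying the hypotheses of Lemma 2 with $A=E-aI$ and $M=M(\zeta,\eta)$. Fix one such pair and write $\phi=\phi_{A,t}$.

We now separate the scales of $\rho$. Let $B\ge4$ be an integer. Choose a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that vanishes outside $(2^{-B},1)$ and equals one on $[2^{1-B},1/2]$. Set
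$$\rho_j=\rho\,\chi(2^j\rho),\qquad -B\le j\le\lceil\log_2(Bd)\rceil .$$
The sum $\sum_j\chi(2^jx)$ is at most $B$, and it is at least $B-2$ for $1/(Bd)\le x\le1$. Hence $\rho-B^{-1}\sum_j\rho_j$ is positive semi-definite with trace at most $3/B$. Subadditivity gives
$$\phi(\rho)\le B^{-1}\sum\nolimits_j\phi(\rho_j)+3t/B .$$

For the reverse inequality, let $r_j$ be the number of eigenvalues of $\rho$ above $2^{-j}$. Then $\sum_{j\in\mathbb Z}2^{-j}r_j\le2$. Within one residue class of $j$ modulo $B$, the $\rho_j$ sum to at most $\rho$. Moreover, $\|\rho_j\|_\infty\le2^{-j}$, and the sum of the earlier members of the class has rank at most $r_j$. Applying Lemma 3 along each class, and adding over the $B$ classes, gives
$$B\phi(\rho)\ge\sum\nolimits_j\phi(\rho_j)-4t .$$

Finally, apply Lemma 2 to $2^j\rho_j=\chi_1(2^j\rho)$, where $\chi_1(x)=x\chi(x)$. This matrix has rank at most $r_{j+B}$, so
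$$\Big|\phi(\rho)-\frac1B\sum_j\mathrm{Tr}\big[\rho\,\chi(2^j\rho)\,Q(\chi_1(2^j\rho),A)\big]\Big|\le\frac{4t+2^{B+1}\theta}{B}. \tag{7}$$
Choosing $\zeta$, then $B$, and then $\theta$ makes the total error smaller than any prescribed constant.

### C. Attacks with $p=\infty$

Enforcing the trace constraint with a multiplier gives $f_E(\rho)=\mathrm{Tr}(E\rho)-\inf_\mu g(\mu)$, where
$$g(\mu)=\max\{\mathrm{Tr}[(E-\mu I)\tau]:\ \|\tau\|_\infty\le\epsilon,\ \tau\le\rho\}.$$
For $\mu\ge1$, the choice $\tau=-\epsilon I$ is optimal and $g$ is increasing. For $\mu\le-1$, the choice $\tau=\min(\rho,\epsilon)$ gives $g(\mu)\ge\mathrm{Tr}\min(\rho,\epsilon)$. This is at least $g(0)$, because every feasible $\tau$ has $\mathrm{Tr}\,\tau_+\le\mathrm{Tr}\min(\rho,\epsilon)$ by monotonicity of eigenvalues. We may therefore take $\mu\in[-1,1]$. As $g$ is $\kappa$-Lipschitz, a grid of bounded size suffices.

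Substituting $\tau=\epsilon(Y-I)$ gives
$$g(\mu)=2\epsilon\,[\phi_{A,2}(H)-\mathrm{Tr}\,H],\qquad H=(E-\mu I)/2,\quad A=I+\rho/\epsilon .$$
For $M\ge2$, let $A'=\min(A,M)$. The matrix $A-A'$ has rank $k\le1/(\epsilon(M-1))$. If $Y$ is feasible for $A$, then $Y-A'$ has at most $k$ positive eigenvalues. By (5), $Y-\mathcal R_{A'}(Y)$ then has rank at most $k$ and norm at most $2$. Hence $|\phi_{A,2}(H)-\phi_{A',2}(H)|\le2k$, and Lemma 2 yields
$$\big|g(\mu)-2\epsilon\,\mathrm{Tr}[H\,Q(H,A')-H]\big|\le\frac4{M-1}+2\kappa\theta . \tag{8}$$
Choosing $M$ and then $\theta$ makes this error as small as desired. Note that $A'=MI-u(z\rho)$, with $u(x)=(M-1)(1-x)_+$ and $z=d/(\kappa(M-1))$.

### D. Reduction to exponential sums

**Lemma 4.** *Let $\log d\le N\le\sqrt d$. There are $O(\log d)$ real functions $u_i$ with the following properties.*

1. *We have $u_0(x)=x$, and every other $u_i$ has the form $\sum_la_le^{-s_lx}$ with $\sum_l|a_l|\le e^{CN}$ and $0\le s_l\le Cd/N$.*
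2. *For every $0\le E\le I$, some polynomial in the entries of the matrices $u_i(\rho)$ is within $\gamma/16$ of $f_E(\rho)$ for all states $\rho$. Its degree is at most $C$, and the absolute values of its coefficients sum to at most $d^C$.*

*Proof.* The expressions in (7) and (8) involve $\rho$ and matrices $u(z\rho)$. Here $z\le Cd$, and $u$ is one of at most two fixed Lipschitz functions that vanish on $[1,\infty)$. Put $s=\min\{z,d/N^2\}$ and consider the even, $\pi$-periodic function
$$v(\vartheta)=u\big(-(z/s)\log\cos^2\vartheta\big).$$
On its support, $\tan^2\vartheta\le e^{s/z}-1\le2s/z$. Its Lipschitz constant is therefore at most $C\sqrt{z/s}$.

Jackson's theorem [16] approximates a periodic Lipschitz function by a trigonometric polynomial of degree $k$, with error $O(1/k)$ times its Lipschitz constant. Here the approximant can be taken to be a polynomial of degree $k$ in $\cos^2\vartheta=e^{-sx}$. For $k=\lceil C_1N\rceil$, it approximates $u(zx)$ on $[0,\infty)$ with error at most
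$$\frac{C}{C_1}\Big(\sqrt{z/d}+\frac1N\Big).$$
Since $N\ge\log d$, these errors sum to at most $C/C_1$ over the scales $z=2^j$ in (7).

The polynomial $Q$ is Lipschitz in operator norm on bounded sets, while $\mathrm{Tr}\,\rho=1$ and $\epsilon\|H\|_1\le\kappa$ in (8). The substitution thus changes (7) and (8) by at most $C/C_1$, which is small for a large constant $C_1$.

The exponents are at most $ks\le Cd/N$. A polynomial of degree $k$ that is bounded by a constant on $[0,1]$ has coefficient sum $e^{O(k)}$. This proves the first property.

It remains to take the maximum or minimum over the grid. This is a continuous function of a bounded number of bounded real quantities, so the Weierstrass theorem replaces it by a polynomial of bounded degree with bounded coefficients. Expanding all traces into matrix entries proves the second property. ∎

### E. Estimating polynomials of a state

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians. For an integer $n\ge1$, put
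$$\tilde\rho=\rho+n^{-1/2}\sqrt\rho\,G .$$

**Lemma 5.** *Let $F$ be a polynomial in the entries of a matrix that is real on Hermitian matrices. There is a measurement on $2n$ copies, independent of $\rho$, whose outcome $\hat F$ satisfies*
$$\mathbb E\hat F^2\le V:=\mathbb E|F(\tilde\rho)|^2,\qquad|\mathbb E\hat F-F(\rho)|\le\sqrt V\,e^{-n/6}.$$

*Proof.* Let $k$ be Poisson with mean $n$. For Hermitian $X$ and $X'$,
$$\mathbb E_k\mathrm{Tr}\big[\rho^{\otimes k}(I+X/n)^{\otimes k}(I+X'/n)^{\otimes k}\big]=e^{\mathrm{Tr}[\rho(X+X'+XX'/n)]}=\mathbb E_G\Big[\overline{e^{\mathrm{Tr}(X\tilde\rho)}}\,e^{\mathrm{Tr}(X'\tilde\rho)}\Big]. \tag{9}$$
Write $F$ as a real linear combination of products $\prod_{i=1}^j\mathrm{Tr}(X_i\rho)$ with Hermitian $X_i$. Let $O_k$ be the same combination of the observables
$$\partial_{t_1}\cdots\partial_{t_j}\Big(I+\sum\nolimits_it_iX_i/n\Big)^{\otimes k}\Big|_{t=0}.$$
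Differentiating (9) in $X$ alone, with $X'=0$, gives $\mathbb E_k\mathrm{Tr}(\rho^{\otimes k}O_k)=F(\rho)$. Differentiating in both variables gives $\mathbb E_k\mathrm{Tr}(\rho^{\otimes k}O_k^2)=V$.

We draw $k$, measure $O_k$ if $k\le2n$, and output zero otherwise. Since $\Pr[k>2n]\le e^{-n/3}$, the bound on the bias follows from the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *If $q\ge2$, $s\ge0$ and $n\ge16qs$, then $\big(\mathbb E\|e^{-s\tilde\rho}\|_2^q\big)^{1/q}\le2\sqrt d\,\exp\big(4s\sqrt{q/n}\big)$.*

*Proof.* By unitary invariance, take $\rho=\mathrm{diag}(x_1,\dots,x_d)$. The Dyson series reads $e^{-s\tilde\rho}=\sum_k(-1)^kn^{-k/2}S_k$. An entry of $S_k$ is a sum over walks $v_0,\dots,v_k$ with fixed endpoints. Each walk contributes $\prod_{l<k}G_{v_lv_{l+1}}$ times the nonnegative weight
$$\prod_{l<k}\sqrt{x_{v_l}}\int_{t_l\ge0,\ t_0+\dots+t_k=s}e^{-\sum_lt_lx_{v_l}}\,dt_0\cdots dt_{k-1}.$$

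For any $h>0$, this weight is at most $e^{sh}\prod_{l<k}\sqrt{y_{v_l}}$, where $y_v=x_v/(x_v+h)^2$. To see this, insert the factor $1=e^{sh}e^{-h\sum_lt_l}$, discard the exponential in $t_k$, and integrate each remaining variable over $[0,\infty)$. Note that $\sum_vy_v\le h^{-2}$ and $\max_vy_v\le1/(4h)$.

By Wick's formula, $\mathbb E\|S_k\|_2^2$ pairs each walk with the reorderings of its $k$ labelled steps that again form a walk from $v_0$. Such a reordering is determined by the order of the steps leaving each vertex. There are therefore at most $\prod_vk_v!$ of them, where $k_v$ counts the steps leaving $v$. Each obeys the same bound on its weight. Summing over the last vertex gives
$$\mathbb E\|S_k\|_2^2\le d\,e^{2sh}\sum_{v_0,\dots,v_{k-1}}\prod_{l<k}y_{v_l}\prod_vk_v!\ \le\ d\,e^{2sh}\Big(\frac1{h^2}+\frac k{4h}\Big)^k .$$
For the last inequality, appending a vertex $v$ to a sequence multiplies its summand by $(k_v+1)y_v$, and these factors sum to at most $\sum_vy_v+k\max_vy_v$.

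Choose $h=\max\{4\sqrt{q/n},\,4kq/n\}$. Then $(q/n)\big(h^{-2}+k/(4h)\big)\le1/8$ and $e^{2sh}\le2^ke^{8s\sqrt{q/n}}$.

Gaussian hypercontractivity [17] bounds the $L^q$ norm of a polynomial of degree $k$ by $(q-1)^{k/2}$ times its $L^2$ norm. Applying it entrywise, together with Minkowski's inequality, we get
$$n^{-k/2}\big(\mathbb E\|S_k\|_2^q\big)^{1/q}\le\sqrt d\,e^{4s\sqrt{q/n}}\,2^{-k}.$$
Summing over $k$ completes the proof. ∎

### F. The learner

Fix $N\in[\log d,\sqrt d]$ and take the functions $u_i$ of Lemma 4. Let $q$ be twice the degree bound in that lemma, and set
$$n=\lceil C_2(d^2/N^4+d/N)\rceil,\qquad m=2n .$$
For large $C_2$, every exponent $s\le Cd/N$ satisfies $n\ge16qs$ and $s\sqrt{q/n}\le CN$. By Lemma 6, every entry of every $u_i(\tilde\rho)$ has $L^q$ norm at most $e^{CN}$, with $C$ independent of $C_2$.

Since $\|\tilde\rho\|_\infty\le1+\|G\|_\infty$, the Taylor series of the $u_i$ converge uniformly in $\rho$, both at $\rho$ and in $L^q$ at $\tilde\rho$. We may thus replace the $u_i$ by real polynomials, at most doubling this moment bound and the error in Lemma 4.

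Lemma 4 involves at most $d^C$ monomials in the entries of the $u_i(\rho)$, and their list does not depend on $E$. On Hermitian matrices, the complex conjugate of such a monomial is another such monomial. Lemma 5 therefore applies to its real and imaginary parts, with $V\le e^{CN}$ by Hölder's inequality.

As $N\le\sqrt d$, we have $n\ge C_2N$. The bias is then at most $e^{CN-C_2N/6}$, which is below any prescribed inverse power of $d$ when $C_2$ is large.

For each label $k$ and each monomial $F$, the learner uses separate batches of examples to estimate the real and imaginary parts of $\mathbb E[\mathbf 1(c=k)F(\rho)]$. By Chebyshev's inequality and a union bound, $e^{C_3N}$ examples suffice to obtain all these averages to the required inverse polynomial accuracy, with probability at least $2/3$.

By Lemma 4, the estimates determine $L_{p,\epsilon}(\Pi)$ to within $\gamma/4$ simultaneously for all POVMs. The learner outputs the best element of a finite $\gamma/2$-net of POVMs in operator norm. Its excess risk is at most $\gamma$.

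For $T\ge d^{C_3}$, the choice $N=\min\{\sqrt d,\ (\log T)/C_3\}$ is admissible, and it gives $m=O(\Lambda(d,T))$. ∎

## Appendix D: Proof of Theorem 3

The lower bound is Theorem 1, since $d(\epsilon-\Delta)=\kappa-b$.

For the upper bound, let $\rho-\tau$ be an admissible attack with budget $\epsilon$. Then $\rho-(b/\kappa)\tau$ is admissible with budget $\Delta$, and $|\mathrm{Tr}(E\tau)|\le\|\tau\|_1/2\le\kappa/2$. Every POVM therefore satisfies
$$0\le L_{\infty,\epsilon}(\Pi)-L_{\infty,\Delta}(\Pi)\le(\kappa-b)/2 .$$
By Proposition 1, a single-copy learner achieves excess risk $(\kappa-b)/2$ against budget $\Delta$. Against budget $\epsilon$, the same output has excess risk at most $\kappa-b$. ∎
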